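\documentclass[reqno,11pt]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\jp}[1]{\langle #1\rangle}
\newcommand{\yi}{y^{\mathrm{in}}}
\newcommand{\yf}{y^{\mathrm f}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator*{\essinf}{ess\,inf}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}
\title[Exact bilinear controllability of KdV]{Global exact controllability of the KdV equation with one real bilinear control}
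\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the nonlinear Korteweg--de Vries equation on the circle, driven by a single real control through the term $u(t)Q(x)y$. The profile $Q$ is bounded and its Fourier coefficients are comparable in modulus to $(1+|k|)^{-1}$. If $Q$ is bounded below by a positive constant, we prove that every nonzero state of $H^1(\T)$ can be steered exactly to every other one, in any prescribed time. If $Q$ is nonnegative and bounded away from zero on some interval, which allows arbitrarily small supports, the same holds in sufficiently large time. For the linear equation it holds in any time, without a sign condition. The proof damps the solution while sustaining two high modes by parametric resonance, and then steers it exactly to a small cnoidal wave.
\end{abstract}
\maketitle

\section{Introduction}
This article concerns the Korteweg--de Vries equation on $\T=\R/2\pi\Z$ with a real bilinear control,
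\begin{equation}\tag{KdV}\label{kdv}
\begin{cases}
\partial_ty+\partial_x^3y+y\partial_xy=u(t)Q(x)y&\text{in }(0,T)\times\T,\\
y(0,\cdot)=\yi .
\end{cases}
\end{equation}
The state $y$ is real, the profile $Q$ is fixed, and the scalar function $u$ is the only control. The equation is derived formally in \cite[Appendix A.2]{BDP} for shallow-water waves above a bottom whose permeability is modulated in time.

For additive controls supported in a subinterval, local exact controllability of the periodic KdV equation is due to Russell and Zhang \cite{RZ}, and global exact controllability in large time to Laurent, Rosier and Zhang \cite{LRZ}. Those controls are functions of both $t$ and $x$. For bilinear controls, Mu\~noz \cite{Mu} proved approximate controllability of solitons on the line in large time, with a coefficient that also depends on $t$ and $x$. Recently, Buffe, Duca and Parada \cite{BDP} proved small-time approximate controllability on spheres of $L^2(\T)$ for the linear complex KdV--Schr\"odinger equation, with five purely imaginary potentials. They use the saturation method of \cite{DN,BP}, and they leave open the case of KdV with a real control term.

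Exact bilinear controllability faces the obstruction of Ball, Marsden and Slemrod \cite{BMS}: a linear equation cannot be exactly controllable in an infinite-dimensional space on which the control operator is bounded. For Schr\"odinger equations, Beauchard and Laurent \cite{BL} obtained local results in spaces that the potential does not preserve, and Boussa\"id and Duca \cite{BD} did so in $H^1$ with discontinuous potentials. Small-time global exact controllability of nonlinear Schr\"odinger equations on $\T$, with five controls, was recently proved by Nersesyan \cite{Ne} and, for a class of nowhere vanishing states, by Buffe, Duca and Robert \cite{BDR}. For real potentials in heat equations, saturation gives control between states of the same sign \cite{DPU}.

We prove global exact controllability of \eqref{kdv} with one control. Writing $Q_k$ for the Fourier coefficients of $Q$, we assume throughout that
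\begin{equation}\tag{H}\label{H}
Q\in L^\infty(\T;\R),\qquad \frac{c}{1+|k|}\le|Q_k|\le\frac{C}{1+|k|}\quad\text{for all }k\in\Z,
\end{equation}
for some $c,C>0$. This is a coupling condition of the kind used in \cite{BL,BD,BDR}. We say that $\yi$ \emph{can be steered to} $\yf$ \emph{in time} $T$ if, for some $u\in L^2(0,T;\R)$, the solution exists in $C([0,T];H^1(\T))$ and satisfies $y(T)=\yf$. Our main result is the following.

\begin{theorem}[Small-time global exact controllability]\label{thA}
Assume \eqref{H} and $\essinf Q>0$. For all nonzero $\yi,\yf\in H^1(\T;\R)$ and all $T>0$, equation \eqref{kdv} can be steered from $\yi$ to $\yf$ in time $T$.
\end{theorem}

There is no condition on the sizes, means, signs or zeros of the two states. The same proof covers localized profiles, as in the shallow-water model.

\begin{theorem}[Localized profiles]\label{thB}
Assume \eqref{H}, that $Q\ge0$, and that $\essinf_IQ>0$ for some nonempty open interval $I$. For all nonzero $\yi,\yf\in H^1(\T;\R)$ there is $T_*$ such that \eqref{kdv} can be steered from $\yi$ to $\yf$ in every time $T\ge T_*$.
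\end{theorem}

\begin{theorem}[The linear equation]\label{thC}
Assume only \eqref{H}. For all nonzero $\yi,\yf\in H^1(\T;\R)$ and all $T>0$, the equation $\partial_ty+\partial_x^3y=uQy$ can be steered from $\yi$ to $\yf$ in time $T$.
\end{theorem}

\begin{remark}
Identify $\T$ with $[0,2\pi)$. Theorem \ref{thA} applies to $Q(x)=1+x$, for which $Q_k=i/k$ when $k\ne0$. Theorems \ref{thB} and \ref{thC} apply to $Q(x)=\max(\delta-x,0)$ for every $\delta\in(0,2\pi)$. Indeed, this function has bounded variation, and $2\pi\Im Q_k=(\sin k\delta-k\delta)/k^2$ for $k\neq0$.
\end{remark}

\begin{remark}
The zero state can be neither left nor reached, by \eqref{energy} below. By \cite{BMS}, Theorem \ref{thC} is false for every $Q\in H^1$, and it is false with $L^2$ in place of $H^1$. We do not treat approximate controllability with smooth profiles, and we do not know whether $T_*$ can be taken arbitrarily small in Theorem \ref{thB}.
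\end{remark}

\subsection*{The resonant pumping method}
Saturation rests on conjugating the free flow by large phases. With real controls the phases become real exponentials, and the conjugated flow is no longer unitary. We use this lack of conservation instead. A control oscillating at the frequency $m'^3-m^3$ acts on the modes $m$ and $m'$ as a hyperbolic rotation, so it can feed them while all other modes decay.

Given a large integer $N$, we proceed in four steps.
\begin{enumerate}
\item A constant damping makes the state small, and a short pulse gives a lower bound on its $N$th Fourier coefficient.
\item We keep damping, and pump the modes $N,N+1$ until they dominate. An arithmetic choice of $N$ removes the competing resonances.
\item Three hyperbolic rotations bring the state close to the single mode $N$.
\item A moment problem, with constants independent of $N$, steers it exactly to a cnoidal wave.
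\end{enumerate}
Up to translation, this wave does not depend on the initial state, and reversibility concludes the proof. Resonant averaging is classical in quantum control, where it produces unitary rotations; see \cite{Ch}. The last step follows the moment approach of \cite{BL}.

\section{Preliminaries}
Functions on $\T$ are real-valued. We write $f=\sum f_ke^{ikx}$, $\jp k=1+|k|$, $\|f\|^2=\sum|f_k|^2$ and $\|f\|_{H^s}^2=\sum\jp k^{2s}|f_k|^2$. The scalar product associated with $\|\cdot\|$ is $(\cdot,\cdot)$. We set $\tilde f=f-f_0$, and $\partial^{-1}f$ is the zero-mean primitive of $\tilde f$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $Q$, but never on the large integer $N$. The symbol $o(\cdot)$ refers to $N\to\infty$. Finally,
\[\ell=\log N,\qquad L=\ell^{20}.\]

\subsection{Weighted Sobolev spaces}
The letter $\rho$ denotes one of the three weights
\[\rho_k=\jp k,\qquad \rho_k=L+|k|,\qquad \rho_k=\jp{|k|-N},\]
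and also the corresponding Fourier multiplier. The norms $\|f\|_\rho=\|\rho f\|$ are written $\|f\|_{H^1}$, $\|f\|_\flat$ and $\|f\|_*$ respectively. Note that $N^{-1}\|f\|_{H^1}\lesssim\|f\|_*\lesssim N\|f\|_{H^1}$. Each weight satisfies $|\rho_k-\rho_j|\le|k-j|$ and $\sum\rho_k^{-2}\le5$. The Cauchy--Schwarz and Young inequalities therefore give
\begin{equation}\label{prod}
\sum_k|f_k|\lesssim\|f\|_\rho,\qquad \|fg\|_\rho\lesssim\|f\|_{H^1}\|g\|_\rho .
\end{equation}
Multiplication by $Q$ does not preserve $H^1$. However, by \eqref{H},
\begin{equation}\label{comm}
\rho_k(Qf)_k=(Q\rho f)_k+\sum_jc_{kj}f_j,\qquad c_{kj}=(\rho_k-\rho_j)Q_{k-j}=O(1).
\end{equation}
In particular $\rho_k|(Qf)_k|\lesssim\|f\|_\rho$.

The mean of a solution is not conserved, and it acts as a variable drift. For a continuous real function $\mu(t)$, put
\[D_\mu=\partial_t+\partial_x^3+\mu\partial_x,\qquad X(t)=\int_0^t\mu,\qquad \theta_k(t)=k^3t-kX(t).\]
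The propagator $S(t)$ of $D_\mu$ multiplies the $k$th coefficient by $e^{i\theta_k(t)}$. Below, ``integration by parts'' means the bound
\[\Big|\int_0^te^{i\Omega s}a(s)\,ds\Big|\le\frac1{|\Omega|}\Big(2\sup|a|+\int_0^t|\dot a|\Big).\]
For $t\le2\pi$ it gives
\begin{equation}\label{drift}
\Big|\int_0^te^{i\Omega s}(e^{inX(s)}-1)\,ds\Big|\lesssim\sup|\mu|\,\frac{|n|}{|\Omega|}.
\end{equation}
Since $|k^3-j^3|\ge\frac12|k-j|(k^2+j^2)$, it follows that
\begin{equation}\label{gram}
\int_0^te^{i(\theta_j-\theta_k)}ds=\int_0^te^{i(j^3-k^3)s}ds+O\Big(\frac{\sup|\mu|}{1+k^2+j^2}\Big).
\end{equation}
The error is a matrix of Hilbert--Schmidt norm $O(\sup|\mu|)$. The next lemma is a version with drift of the smoothing estimate of \cite{BL}.

\begin{lemma}\label{bessel}
If $t\le2\pi$ and $|\mu|\le R$, then
\[\sum_k\Big|\int_0^tg e^{-i\theta_k}\Big|^2\le C_Rt^{1/2}\|g\|_{L^2(0,t)}^2,\qquad
\Big\|\int_0^tuS^{-1}Qf\Big\|_\rho\le C_Rt^{1/4}\|u\|_{L^2(0,t)}\sup_{[0,t]}\|f\|_\rho .\]
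\end{lemma}
\begin{proof}
By \eqref{gram}, the off-diagonal entries of the Gram matrix of $(e^{i\theta_k})$ are at most $\min(t,C_R\jp j^{-2})$ in modulus. Its row sums are thus $O_R(t^{1/2})$, and Schur's test gives the first bound. For the second, use \eqref{comm}. The term $Q\rho f$ contributes $O(\|u\|_{L^1}\sup\|f\|_\rho)$. By the first bound, the other term contributes at most
\[C_Rt^{1/4}\sum_j\|uf_j\|_{L^2(0,t)}\le C_Rt^{1/4}\Big(\sum_j\rho_j^{-2}\Big)^{1/2}\Big(\int_0^tu^2\|f\|_\rho^2\Big)^{1/2}.\qedhere\]
\end{proof}

\subsection{Normal form and well-posedness}
For $y\in H^1$, let $Y=\partial^{-1}y$ and
\[\Phi(y)=y+\tfrac16Y^2,\qquad \mathcal B(y)=\tfrac13Y\partial^{-1}(Qy),\qquad \mathcal C(y)=-\tfrac16Y\big(\tilde y^2-\|\tilde y\|^2\big).\]
The map $\Phi$ is the first normal form transformation of \cite{BIT}, written in physical space. It is also the Riccati map of \cite{KT}. We recall why it is invertible.

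\begin{lemma}\label{riccati}
The map $\Phi$ is a bijection of $H^1$, and $\|y\|_{H^1}\le\|\Phi(y)\|_{H^1}+C\|\Phi(y)\|^2$. For $s\in\{-2,0,1\}$, the derivative $\Phi'(y)$ is invertible on $H^s$, and $\Phi^{-1}$ is Lipschitz for the $H^s$ norm on bounded subsets of $H^1$.
\end{lemma}
\begin{proof}
Given $z\in H^1$, let $\varphi>0$ be the ground state of $-\partial_x^2+z/6$, with eigenvalue $\kappa$. Then $y=6(\log\varphi)''+6\kappa$ solves $\Phi(y)=z$. Moreover $(\Phi(y),\tilde y)=\|\tilde y\|^2$, so $\|\tilde y\|\le\|\Phi(y)\|$, and the bound follows.

Set $A=\exp(\frac13\partial^{-1}Y)\in H^3$. The equation $\Phi'(y)f=f+\frac13Y\partial^{-1}f=g$ is equivalent to $(A\partial^{-1}f)'=A(g-f_0)$. This determines $f_0=(Ag)_0/A_0$, and then $\partial^{-1}f$ by one integration. Hence $\Phi'(y)^{-1}$ is bounded on $H^s$, uniformly for $y$ bounded in $H^1$. The identity $\Phi(y)-\Phi(y^\circ)=\Phi'(\frac{y+y^\circ}2)(y-y^\circ)$ gives injectivity and the Lipschitz bounds.
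\end{proof}

From \eqref{prod} and $\|y\|_{L^\infty}^2\lesssim\|y\|\|y\|_{H^1}$ we obtain
\begin{gather}
\|Y^2\|_{H^1}+\|\mathcal B(y)\|_{H^1}\lesssim\|y\|^2,\qquad \|\mathcal C(y)\|_{H^1}\lesssim\|y\|^{3/2}\|y\|_{H^1}^{3/2},\label{tame}\\
\|Y^2\|_\rho+\|\mathcal B(y)\|_\rho+\|\mathcal C(y)\|_\rho\lesssim\|y\|_{H^1}\|y\|_\rho\qquad\text{if }\|y\|_{H^1}\le1.\label{nl}
\end{gather}
With a solution $y$ we always associate
\[\mu(t)=y_0(t),\qquad z=\Phi(y),\qquad v=S^{-1}z .\]
The origin of time is reset at the beginning of each stage of the construction.

\begin{proposition}[Well-posedness in $H^1$]\label{wp}
For $\yi\in H^1$ and $u\in L^2_{\rm loc}([0,\infty))$, equation \eqref{kdv} has a unique maximal solution $y\in C([0,T^*);H^1)$. It is unbounded in $H^1$ if $T^*<\infty$. The equation is equivalent to
\begin{equation}\label{nf}
D_\mu z=uQy+u\mathcal B(y)+\mathcal C(y),
\end{equation}
and the solution satisfies
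\begin{equation}\label{energy}
\tfrac{d}{dt}\|y\|^2=2u\,(Qy,y).
\end{equation}
\end{proposition}
\begin{proof}
Let $y\in C_tH^1$ with $\partial_ty\in L^2_tH^{-2}$, and put $F=\partial_ty+\partial_x^3y+y\partial_xy$. Then
\[D_\mu y=F-\tilde y\partial_x\tilde y,\qquad D_\mu Y=\partial^{-1}F-\tfrac12(\tilde y^2-\|\tilde y\|^2),\qquad D_\mu(Y^2)=2YD_\mu Y+6\tilde y\partial_x\tilde y .\]
Hence $D_\mu\Phi(y)=\Phi'(y)F+\mathcal C(y)$. By Lemma \ref{riccati} with $s=-2$, \eqref{nf} implies $\partial_ty\in L^2_tH^{-2}$ and is equivalent to $F=uQy$.

Consider the set of $\zeta\in C([0,t];L^2)$ with $\sup\|\zeta\|_{H^1}\le\|\Phi(\yi)\|_{H^1}+1$. For such $\zeta$, put $y=\Phi^{-1}(\zeta)$ and $\mu=y_0$, and solve \eqref{nf} for $z$ with $z(0)=\Phi(\yi)$. By Lemma \ref{bessel} and \eqref{tame}, $z$ is continuous in $H^1$ and belongs to the same set if $t$ is small. For two such functions, $D_\mu(z-z^\circ)$ equals $(\mu^\circ-\mu)\partial_xz^\circ$ plus the difference of the right-hand sides. Its $L^2$ norm is at most $C(1+|u|)\|\zeta-\zeta^\circ\|$. So $\zeta\mapsto z$ is a contraction in $C([0,t];L^2)$, for a time $t$ depending only on $\|\yi\|_{H^1}$ and $\|u\|_{L^2}$. The same estimate gives uniqueness. Finally, \eqref{energy} holds because $uQy-y\partial_xy\in L^2_tL^2$ and $(y\partial_xy,y)=0$.
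\end{proof}

\begin{lemma}\label{small}
Let $t\le2\pi$. If $\eps=\|z(0)\|_{H^1}$ and $\eta=t^{1/4}\|u\|_{L^2(0,t)}$ are small enough, the solution exists on $[0,t]$ and satisfies $\|y\|_\rho\asymp\|z\|_\rho\lesssim\|z(0)\|_\rho$. Moreover
\[\|v(t)-z(0)-\mathcal Tz(0)\|_\rho\lesssim(\eta^2+\eps)\|z(0)\|_\rho,\qquad \mathcal T=\int_0^tuS^{-1}QS\,ds .\]
\end{lemma}
\begin{proof}
We have $v(s)=z(0)+\int_0^sS^{-1}(uQy+u\mathcal B+\mathcal C)$. Apply Lemma \ref{bessel}, \eqref{nl} and a continuity argument, first in $H^1$ and then for any $\rho$. This gives the first claim, together with $\|y(s)-S(s)z(0)\|_\rho\lesssim(\eta+\eps)\|z(0)\|_\rho$. Inserting this bound into the term $uQy$ gives the second claim.
\end{proof}

\subsection{Non-resonant frequencies}
We use the identity
\begin{equation}\label{cubes}
4(k^3-j^3)=n(3p^2+n^2),\qquad n=k-j,\quad p=k+j.
\end{equation}

\begin{lemma}\label{near}
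Let $N$ be large, let $m<m'$ belong to $\{N,N+1,N+2\}$, and let $\sigma\in\{0,\pm(m'^3-m^3)\}$. If $||j|-N|\le N^{1/2}$ and $k\in\Z$, then either $k^3-j^3=\sigma$ or
\[|k^3-j^3-\sigma|\gtrsim N\jp{k-j}^2 .\]
The equality occurs only if $k=j$ or $\{k,j\}=\pm\{m,m'\}$.
\end{lemma}
\begin{proof}
By symmetry, assume $j>0$. We have $\sigma=3dN^2+o(N^2)$ with $d\in\{0,\pm(m'-m)\}$. If $|n|\ge3$, then $|k^3-j^3|\ge(9+o(1))N^2\ge\frac43|\sigma|$, and so $|k^3-j^3-\sigma|\gtrsim|n|(k^2+j^2)\gtrsim Nn^2$. If $|n|\le2$ and $n\ne d$, the difference has size $N^2$. If $n=d$, it equals $\frac34n(p^2-(m+m')^2)$ by \eqref{cubes}. This vanishes in the stated cases and has modulus $\gtrsim N$ otherwise.
\end{proof}

\begin{definition}
Let $\omega_N=(N+1)^3-N^3$. We call $N$ \emph{good} if $|k^3-j^3-\omega_N|\ge N^{1/2}$ whenever $|k-j|\le L$, except for $(k,j)=(N+1,N)$ and $(k,j)=(-N,-N-1)$.
\end{definition}

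\begin{lemma}\label{good}
There are infinitely many good integers.
\end{lemma}
\begin{proof}
Let $B$ be large. We look for a prime $q=2N+1$ in $[B,2B]$. Pairs with $n\le0$ cause no difficulty. Since
\[4(k^3-j^3-\omega_N)=3(np^2-q^2)+n^3-1,\]
it suffices to ensure $|np^2-q^2|\ge2B^{1/2}$ for $1\le n\le\log^{20}B$ and $p\ge0$, except for $(n,p)=(1,q)$. If $n$ is a square, this follows by factoring, because $q$ is prime.

Let $n$ be a nonsquare. If the inequality fails, then $|q-p\sqrt n|<2B^{-1/2}$. If it fails for two values of $q$ at distance $d>0$, there is an integer $e$ with $|d-e\sqrt n|<4B^{-1/2}$. Then $1\le|d^2-ne^2|\le4B^{-1/2}(2d+1)$, so $d\gtrsim B^{1/2}$. In total, $O(B^{1/2}\log^{20}B)$ values of $q$ are excluded. There are $\gtrsim B/\log B$ primes in $[B,2B]$.
\end{proof}

\begin{lemma}\label{ingham}
For every $T>0$ there is $c_T>0$ with the following property. If $\Lambda\subset\Z$ is contained in the union of two translates of the set of cubes, then
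\[\int_0^T\Big|\sum_{\omega\in\Lambda}a_\omega e^{i\omega t}\Big|^2dt\ge c_T\sum_{\omega\in\Lambda}|a_\omega|^2 .\]
\end{lemma}
\begin{proof}
Beurling's theorem \cite[Chapter 9]{KL} gives this inequality, for every $T$, for any fixed separated set that has $o(d)$ points in each interval of length $d$, uniformly as $d\to\infty$. Suppose that the constants tend to zero along finite sets $\Lambda_n$ as in the statement. Translate them so that $\Lambda_{n+1}$ lies to the right of $\Lambda_n$, at distance at least $(\#\Lambda_1+\dots+\#\Lambda_n)^3$. The union has $O(1+d^{1/3})$ points in each interval of length $d$, which contradicts Beurling's theorem.
\end{proof}

\section{Bilinear control of amplitudes}
We refer to the hypotheses of Theorems \ref{thA} and \ref{thB} as cases (A) and (B). In both cases $Q\ge0$ and $Q_0>0$.

\subsection{Damping of large states}
\begin{proposition}\label{damp}
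In cases (A) and (B), let $\yi\in H^1\setminus\{0\}$. There is $\nu>0$ such that, for all large $N$, $\yi$ can be steered to a state $y^*$ with
\[\|y^*\|=N^{-1/100},\qquad \|y^*\|_{H^1}\le N^{-\nu}.\]
In case (A), the time needed is $o(1)$.
\end{proposition}
\begin{proof}
Constants in this proof may depend on $\yi$. Take $u=-M$ with $M$ a large constant. By \eqref{energy},
\begin{equation}\label{twosided}
e^{-M\|Q\|_\infty(t-s)}\|y(s)\|\le\|y(t)\|\le\|y(s)\|,\qquad s\le t.
\end{equation}

\noindent\textbf{Step 1.} Define an operator $K$ by its Fourier matrix: $K_{kk}=0$, and $K_{kj}=Q_{k-j}/(i(j^3-k^3))$ for $k\ne j$. Since $|K_{kj}|\lesssim\jp{k-j}^{-2}(1+k^2+j^2)^{-1}$, it is bounded from $L^2$ to $H^2$ and from $H^{-1}$ to $H^1$. It satisfies
\[(\partial_t+\partial_x^3)Ky=(Q-Q_0)y+K(\partial_t+\partial_x^3)y .\]
Thus $\zeta=z+MKy$ solves $D_\mu\zeta+MQ_0\zeta=F$, where
\[F=MQ_0(\zeta-y)-M\mathcal B(y)+\mathcal C(y)-M^2K(Qy)-MK(y\partial_xy)+M\mu\partial_xKy .\]
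We have $\|\zeta-y\|_{H^1}\lesssim M\|y\|$ and $\|K(y\partial_xy)\|_{H^1}\lesssim\|y\|\|y\|_{H^1}^{1/2}$. As long as $\|y\|_{H^1}\le M^{4/3}$, \eqref{tame} therefore gives $\|F\|_{H^1}\lesssim M^2\|y\|$, and
\begin{equation}\label{duh}
\|y(t)\|_{H^1}\lesssim M\|y(t)\|+Me^{-MQ_0t}+M^2\int_0^te^{-MQ_0(t-s)}\|y(s)\|\,ds\lesssim M .
\end{equation}
For $M$ large, the solution is thus global and \eqref{duh} holds for all $t$. Put $\vartheta=Q_0/(2\|Q\|_\infty)$. By \eqref{twosided},
\[\|y(s)\|\lesssim\|y(s)\|^\vartheta\le e^{MQ_0(t-s)/2}\|y(t)\|^\vartheta,\qquad e^{-MQ_0t}\lesssim\|y(t)\|^\vartheta .\]
Hence $\|y(t)\|_{H^1}\lesssim M\|y(t)\|^\vartheta$. We take $\nu=\vartheta/200$. It remains to show that $\|y(t)\|$ reaches $N^{-1/100}$ for some large $M\le\ell^2$.

\smallskip\noindent\textbf{Step 2.} In case (A), take $M=\ell^2$. By \eqref{energy}, the required value is reached in time $O(1/\ell)$.

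In case (B), fix a large $M$. By \eqref{energy}, $d(t)=(Qy,y)^{1/2}$ belongs to $L^2(0,\infty)$. Choose $\chi\in C^\infty(\T)$ with $\chi'=1$ outside a compact subset of $I$. Then
\[\tfrac d{dt}(\chi,y)=(\chi''',y)+\tfrac12(\chi',y^2)-M(\chi,Qy)=\tfrac12\|y\|^2+O(d+d^2).\]
Since $(\chi,y)$ is bounded and $\|y\|$ is nonincreasing, we get $t\|y(t)\|^2\lesssim1+\sqrt t$. So $\|y(t)\|\to0$.
\end{proof}

\subsection{Excitation of a high mode}
The nonlinearity has little effect on a single high coefficient. This is a form of the nonlinear smoothing of \cite{BIT,ET}. Put $\gamma_j=e^{-i\theta_j}y_j$. If $\|y\|_{H^1}\le E\le1$, then $D_\mu y=uQy-\tilde y\partial_x\tilde y$, \eqref{nf} and \eqref{comm} give
\begin{equation}\label{coef}
|\dot\gamma_j|\lesssim(1+|u|)E,\qquad|\dot v_j|\lesssim\frac{(1+|u|)E}{\jp j},\qquad |(Y^2)_j|+|\mathcal B(y)_j|\lesssim\frac{E}{\jp j^2}.
\end{equation}
The last bound holds because the coefficients of $Y$ and of $\partial^{-1}(Qy)$ are $O(E\jp j^{-2})$.

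\begin{lemma}\label{row}
Suppose that $|u|\lesssim\ell^2$ and $\|y\|_{H^1}\le E\le1$ on $[0,t]$, with $t\le2\pi$. For $k\in\{N,N+1,N+2\}$,
\[v_k(t)=v_k(0)+\int_0^tue^{-i\theta_k}(Qy)_k\,ds+O(N^{-7/6}E).\]
\end{lemma}
\begin{proof}
By \eqref{coef}, only $\mathcal C$ needs attention. Let $R=N^{2/5}$ and write $\tilde y=a+b$, where $a$ contains the frequencies $|j|\le R$. Then $\|\partial^{-1}b\|_{H^1}+\|b^2\|_{H^1}\lesssim R^{-1/2}E$. Also $(a^2\partial^{-1}a)_k=0$ and $Y_k=O(N^{-2}E)$. Therefore
\[\mathcal C(y)_k=-\frac13\sum_{0<|k_1|,|k_2|\le R}\frac{y_{k_1}y_{k_2}y_{k_3}}{ik_1}+O(N^{-6/5}E),\qquad k_3=k-k_1-k_2 .\]
The terms with $k_1+k_2=0$ cancel in pairs. For the others, the phase
\[\theta_{k_1}+\theta_{k_2}+\theta_{k_3}-\theta_k=-3(k_1+k_2)(k-k_1)(k-k_2)s\]
has frequency $\gtrsim N^2$ in modulus. Integrate by parts with the amplitude $\gamma_{k_1}\gamma_{k_2}\gamma_{k_3}$. The $O(R^2)$ terms contribute $O(\ell^2R^2N^{-2}E)=O(\ell^2N^{-6/5}E)$.
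\end{proof}

\begin{proposition}\label{seed}
Fix $T_0\in(0,1]$ and $\nu>0$. For $N$ large, any state with $\|y^*\|\asymp N^{-1/100}$ and $\|y^*\|_{H^1}\le N^{-\nu}$ can be steered, in time at most $2T_0$, to a state with
\begin{equation}\label{seeded}
\|z\|_{H^1}\lesssim N^{-\nu},\qquad |z_N|\gtrsim N^{-1.12}.
\end{equation}
The constants may depend on $T_0$.
\end{proposition}
\begin{proof}
Lemma \ref{small} applies in both steps below and gives the first bound. Set
\[R=N^{0.03},\qquad f(t)=N\sum_{|j|\le R}Q_{N-j}y_j(t).\]

\noindent\textbf{Step 1.} Take $u=0$. Then $\|y\|$ is constant and $\mu=o(1)$. By \eqref{tame}, $\|y(t)-S(t)y^*\|_{H^1}\lesssim\|y^*\|^{3/2}$. Thus
\[f=\sum_{|j|\le R}NQ_{N-j}y^*_je^{i\theta_j}+o(\|y^*\|).\]
Here $N|Q_{N-j}|\asymp1$, and $\sum_{|j|>R}|y^*_j|^2\le R^{-2}=o(\|y^*\|^2)$. Lemma \ref{ingham} and \eqref{gram} give $\|f\|_{L^2(0,T_0)}\gtrsim\|y^*\|$. Stop at a time where $|f|\gtrsim N^{-0.01}$, and take it as the new origin.

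\smallskip\noindent\textbf{Step 2.} On $[0,\tau_0]$, with $\tau_0=N^{-0.11}$, apply
\[u(t)=\cos(\Omega t+\phi),\qquad\Omega=N^3-N\mu(0).\]
Equation \eqref{kdv} gives $|\dot y_j|\lesssim\jp j^2$. Hence $|f(t)-f(0)|\lesssim R^3\tau_0=o(|f(0)|)$.

Next, $\dot\mu=u\sum_jQ_{-j}y_j$. The part $|j|>N$ of this sum is $O(N^{-3/2})$. The remaining part is bounded and has derivative $O(N^2)$. Integrating by parts against $u$, we get $\mu(t)-\mu(0)=O(1/N)$. Consequently $\theta_N(t)=\Omega t+o(1)$.

By the Cauchy--Schwarz inequality,
\[(Qy)_N=\frac fN+\sum_{|j-N|\le R}Q_{N-j}y_j+O(N^{-1}R^{-1/2}),\]
and $R^{-1/2}=o(|f(0)|)$. After multiplication by $e^{-i\theta_N}$, the middle sum is $O(R/N)$ and has derivative $O(R^2N)$. Its integral against $u$ is therefore $O(R^2N^{-2})$. Since $\tau_0|f(0)|/N\gtrsim N^{-1.12}$, Lemma \ref{row} yields, uniformly in $\phi$,
\[v_N(\tau_0)=v_N(0)+\frac{\tau_0}{2N}f(0)\big(e^{i\phi}+o(1)\big).\]
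Choose $\phi$ so that $e^{i\phi}f(0)\overline{v_N(0)}\ge0$.
\end{proof}

\section{Control of resonant modes}
\subsection{An averaging estimate}
Set $h=\ell^{-6}$ and
\[(\tau,\lambda)=\big(\ell^{-8},\tfrac12\essinf Q\big)\ \text{ in case (A)},\qquad(\tau,\lambda)=\big(2\pi,\tfrac12Q_0\big)\ \text{ in case (B)} .\]
Let $M=h/\tau$. Then $M\le\ell^2$, $ML^{-1/2}=o(h)$ and $0<2\lambda\le Q_0$.

Let $J$ be $\{N,N+1\}$ or $\{N,N+1,N+2\}$, and let $P$ be the projection that removes the modes in $\pm J$. Given real phases $(\phi_k)_{k\in J}$, we describe a state by
\[\xi=(e^{-i\phi_k}z_k)_{k\in J}\in\mathbb C^J,\qquad w=Pz .\]
Let $m<m'$ belong to $J$, and let $\omega=m'^3-m^3$, $b\in\{0,1\}$ and $g\in\R$ with $|g|\le1+|Q_0|$. An \emph{elementary step} consists in applying
\begin{equation}\label{elem}
u(t)=M\Big(-b+2g\Re\frac{e^{i(\omega t+\phi_{m'}-\phi_m)}}{Q_{m'-m}}\Big),\qquad 0\le t\le\tau,
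\end{equation}
and replacing each $\phi_k$ by $\phi_k+\theta_k(\tau)$. We mark the new values by a superscript $+$. Let $\Sigma$ be the matrix with entries $1$ at $(m,m')$ and $(m',m)$, and $0$ elsewhere.

\begin{proposition}\label{step}
Suppose that $\|z\|_{H^1}\le h^2$ at the beginning of the step. Let $\|\cdot\|_\rho$ be $\|\cdot\|_\flat$ or $\|\cdot\|_*$. Then, uniformly in the state and in the parameters of the step,
\begin{align}
\xi^+&=\xi+h(g\Sigma-bQ_0)\xi+o(h)|\xi|+O(N^{-7/6}\|w\|_{H^1}),\label{s1}\\
\|w^+\|_\rho&\le(1+Ch)\|w\|_\rho+o(h)\rho_N|\xi|.\label{s2}
\end{align}
If $N$ is good and $(m,m')=(N,N+1)$, then
\begin{equation}\label{s3}
\|w^+\|_\rho\le\big(1-2b\lambda h+o(h)\big)\|w\|_\rho+o(h)\rho_N|\xi| .
\end{equation}
\end{proposition}
\begin{proof}
Lemma \ref{small} applies with $\eta\lesssim h\tau^{-1/4}\le\ell^{-4}$, so that $\eta^2+\eps=o(h)$. In particular $\mu=O(h^2)$, and $E=\sup\|y\|_{H^1}\lesssim N|\xi|+\|w\|_{H^1}$. Write $u=\sum u_\sigma e^{i\sigma t}$, with $\sigma\in\{0,\pm\omega\}$ and $u_\sigma=O(M)$.

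\smallskip\noindent\textbf{Step 1: proof of \eqref{s1}.} Let $k\in J$. Put $a_j=v_j$ for $|j|\ge N/2$, and $a_j=\gamma_j$ otherwise. By \eqref{coef}, replacing $\gamma_j$ by $a_j$ in Lemma \ref{row} costs $O(\ell^3N^{-2}E)$. Hence
\[v_k(t)-v_k(0)=\sum_{\sigma,j}u_\sigma Q_{k-j}\int_0^te^{i(\sigma+j^3-k^3)s}e^{i(k-j)X}a_j\,ds+O(N^{-7/6}E).\]
We have $|a_j|\lesssim E/\jp j$ and, by \eqref{coef}, $|\dot a_j|\lesssim\ell^2E\jp{k-j}/N$. Use Lemma \ref{near}, with $k$ and $j$ exchanged, and integrate by parts. The terms with $k^3-j^3\neq\sigma$ contribute at most a constant times
\[\sum_j\frac{ME}{N\jp{k-j}^2}\Big(\frac1{\jp j}+\frac{\ell^2}N\Big)\lesssim\ell^4N^{-2}E .\]
The remaining triples $(\sigma,k,j)$ are $(0,k,k)$, $(\omega,m',m)$ and $(-\omega,m,m')$. Since $X=o(1)$, the vector $\xi(t)=(e^{-i\phi_k}v_k(t))_{k\in J}$ satisfies
\[\xi(t)=\xi+M\int_0^t\big(g\Sigma-bQ_0+o(1)\big)\xi(s)\,ds+O(N^{-7/6}E).\]
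Now $\xi^+=\xi(\tau)$ and $N^{-1/6}=o(h)$, so Gr\"onwall's lemma gives \eqref{s1}.

\smallskip\noindent\textbf{Step 2: proof of \eqref{s2}.} The operator $\mathcal T$ of Lemma \ref{small} has norm $O(h)$ on $L^2$. Its entries are
\[\mathcal T_{kj}=Q_{k-j}I_{kj},\qquad I_{kj}=\int_0^\tau ue^{i(\theta_j-\theta_k)}dt .\]
By Lemma \ref{bessel},
\begin{equation}\label{I1}
\sum_k|I_{kj}|^2\lesssim M^2\quad\text{for every }j.
\end{equation}
Suppose that $||j|-N|\le N^{1/2}$, that $k\ne j$, and that $k,j$ are not both in $\pm J$. Then Lemma \ref{near} and integration by parts give
\begin{equation}\label{I2}
|I_{kj}|\lesssim\frac{M}{N\jp{k-j}} .
\end{equation}
Since $\rho_k\le\rho_j\jp{k-j}$, \eqref{I2} implies $\|P\mathcal T(z-w)\|_\rho\lesssim MN^{-1}\rho_N|\xi|$. The commutator $[\rho,\mathcal T]$ has entries $c_{kj}I_{kj}$, with $c_{kk}=0$. Using \eqref{I2} for the columns near $\pm N$ and \eqref{I1} for the others, we find
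\[\|[\rho,\mathcal T]w\|\lesssim\frac MN\sum_j|w_j|+M\sum_{||j|-N|>N^{1/2}}|w_j|\lesssim ML^{-1/2}\|w\|_\rho .\]
Indeed, for both weights, the sum of $\rho_j^{-2}$ over $||j|-N|>N^{1/2}$ is $O(1/L)$. With $f=\rho w$, Lemma \ref{small} now gives
\begin{equation}\label{red}
\|w^+\|_\rho\le\|f+\mathcal Tf\|+o(h)\big(\|f\|+\rho_N|\xi|\big).
\end{equation}
This proves \eqref{s2}.

\smallskip\noindent\textbf{Step 3: proof of \eqref{s3}.} By \eqref{red} and $\|\mathcal T\|=O(h)$, it suffices to show that
\[(\mathcal Tf,f)\le\big(-2b\lambda h+o(h)\big)\|f\|^2 .\]
The constant part of $u$ contributes $-bM\int_0^\tau(QSf,Sf)\,dt$. In case (A), this is at most $-2b\lambda h\|f\|^2$. In case (B), where $\tau=2\pi$, it equals $-bh(Q_0+o(1))\|f\|^2$ by \eqref{gram}.

Let $I'_{kj}$ be defined like $I_{kj}$, with the oscillating part of $u$. It also satisfies \eqref{I1}. The coefficients of $f$ vanish on $\pm J$. For $k,j\notin\pm J$ with $|k-j|\le L$, we have $|I'_{kj}|\lesssim MLN^{-1/2}$ because $N$ is good. These pairs contribute $O(ML^2N^{-1/2})\|f\|^2$. The other pairs contribute at most
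\[\Big(\sum_{|k-j|>L}|Q_{k-j}|^2|f_k|^2\Big)^{1/2}\Big(\sum_{k,j}|I'_{kj}|^2|f_j|^2\Big)^{1/2}\lesssim ML^{-1/2}\|f\|^2 .\]
Both quantities are $o(h)\|f\|^2$.
\end{proof}

\subsection{Selection of a single mode}
From now on,
\[r=N^{-20},\qquad e_\phi(x)=2r\cos(Nx+\phi).\]

\begin{proposition}\label{select}
In cases (A) and (B), let $N$ be good and large. Any state satisfying \eqref{seeded} can be steered to a state with $\|z-e_\phi\|_*=o(r)$ for some $\phi$. In case (A), the time needed is $o(1)$.
\end{proposition}
\begin{proof}
\textbf{Step 1.} Take $J=\{N,N+1\}$, $b=1$ and $g=Q_0-\lambda$. Repeat the elementary step, each time choosing the phases so that $\xi_k=|z_k|$. Put
\[p=|z_N|+|z_{N+1}|,\qquad W_1=N^{-1}\|w\|_\flat,\qquad W_2=\|w\|_*+\big||z_N|-|z_{N+1}|\big| .\]
By \eqref{seeded}, we initially have $W_2\le N^3p$ and
\begin{equation}\label{cone}
W_1\le N^{0.13}p,\qquad N(p+W_1)\le h^3 .
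\end{equation}
Under \eqref{cone}, Proposition \ref{step} applies and $N^{-7/6}\|w\|_{H^1}=o(h)p$. The main term of \eqref{s1} has nonnegative entries. Their sum is multiplied by $1-\lambda h$, and their difference by $1-(g+Q_0)h\le1-2\lambda h$. Together with \eqref{s3}, this gives
\[p^+=\big(1-\lambda h+o(h)\big)p,\qquad W_i^+\le\big(1-2\lambda h+o(h)\big)W_i+o(h)p\quad(i=1,2).\]
Thus $p+W_1$ decreases, and
\begin{equation}\label{ratio}
W_i^+/p^+\le(1-\lambda h/2)\,W_i/p+o(h).
\end{equation}
In particular \eqref{cone} is preserved.

Stop after the first step for which $p\le\sqrt2r$. Then $p=\sqrt2r(1+o(1))$. Initially $N^{-1.13}\le p\le N^{-1}$, so the number $n$ of steps satisfies $18\ell\le\lambda hn\le20\ell$. By \eqref{ratio}, at that moment $W_2/p\le N^3N^{-9}+o(1)=o(1)$.

\smallskip\noindent\textbf{Step 2.} Now take $J=\{N,N+1,N+2\}$. For suitable phases,
\[\xi=\tfrac r{\sqrt2}(1,1,0)+o(r),\qquad\|w\|_*=o(r).\]
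Use elementary steps with $b=0$ and $g=\pm1$, letting the phases evolve as prescribed after \eqref{elem}. The last term of \eqref{s1} is $o(h)\|w\|_*$. By \eqref{s1}, \eqref{s2} and the discrete Gr\"onwall lemma, $|\xi|$ stays $O(r)$ and $\|w\|_*$ stays $o(r)$ during $O(1/h)$ steps. For fixed $s\in\R$, a sequence of $\lfloor|s|/h\rfloor$ steps with $g=\operatorname{sign}s$ therefore replaces $\xi$ by $e^{s\Sigma}\xi+o(r)$.

The matrices $e^{s\Sigma}$ act transitively on each branch of a real hyperbola $\xi_m^2-\xi_{m'}^2=\text{const}\ne0$. Using the pairs $(N,N+2)$, $(N+1,N+2)$ and $(N,N+2)$ in turn, we realize
\[(1,1,0)\longmapsto(\sqrt3,1,\sqrt2)\longmapsto(\sqrt3,0,1)\longmapsto(\sqrt2,0,0).\]
We end with $\xi=(r,0,0)+o(r)$. The total time is $O(\ell\tau/h)$, which is $O(1/\ell)$ in case (A).
\end{proof}

\section{Exact control to cnoidal waves}
\subsection{A uniform moment problem}
Fix $T_0\in(0,1]$. Constants in this section may depend on $T_0$. Given $\phi$, let $\Pi$ be the $L^2$-orthogonal projection whose kernel is spanned by $\sin(Nx+\phi)$. Its range consists of the $f$ with $e^{-i\phi}f_N\in\R$.

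\begin{lemma}\label{moment}
Let $N$ be large and $|\mu|\le N^{-10}$. Define
\[\mathcal Lu=\Pi\int_0^{T_0}uS^{-1}QSe_\phi\,dt .\]
Then $\mathcal L:L^2(0,T_0;\R)\to(\Pi H^1,\|\cdot\|_*)$ has a right inverse of norm $O(1/r)$.
\end{lemma}
\begin{proof}
Consider the functions $e^{i(\theta_N-\theta_k)}$, $k\in\Z$, and $e^{-i(\theta_N-\theta_j)}$, $j\ne N$. By a theorem of Euler \cite[Chapter 15]{Mo}, the only integer solution of $k^3+j^3=2N^3$ is $k=j=N$. So for $\mu=0$ their frequencies are distinct, and Lemma \ref{ingham} bounds their Gram matrix below by $c_{T_0}$.

For general $\mu$, the two diagonal blocks of the Gram matrix change by $O(\sup|\mu|)$ in norm, by \eqref{gram}. By \eqref{drift}, the other entries change by at most $C\sup|\mu|$ times
\[\frac{|k+j-2N|}{|k^3+j^3-2N^3|}.\]
This quotient is $O(N^2)$ if $|k|,|j|\le N^2$, equals $N^{-2}$ if $j=-k$, and is $O(N/(k^2+j^2))$ otherwise. Its row and column sums are $O(N^4)$. The Gram matrix thus remains bounded below by $c_{T_0}/2$.

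It follows that, for $(a_k)\in\ell^2(\Z)$ with $a_N\in\R$, the equations
\[\int_0^{T_0}ue^{i(\theta_N-\theta_k)}dt=a_k,\qquad k\in\Z,\]
have a real solution, depending linearly on $(a_k)$, with $\|u\|_{L^2}^2\lesssim\sum|a_k|^2$. To obtain it, prescribe conjugate moments for the conjugate functions and take the real part.

For such $u$, the $k$th coefficient of $\int uS^{-1}QSe_\phi$ is $r(e^{i\phi}Q_{k-N}a_k+e^{-i\phi}Q_{k+N}\overline{a_{-k}})$. Given $f\in\Pi H^1$, choose
\[a_k=0\quad(k<0),\qquad a_0=\frac{e^{-i\phi}f_0}{2rQ_{-N}},\qquad a_k=\frac{e^{-i\phi}f_k}{rQ_{k-N}}\quad(k>0).\]
Then $a_N\in\R$ and $\mathcal Lu=f$. By \eqref{H}, $\|u\|_{L^2}\lesssim\|f\|_*/r$.
\end{proof}

\subsection{Local exact controllability}
Lemma \ref{moment} does not control the phase of the mode $N$. We therefore aim at a travelling wave, whose phase can be adjusted by waiting.

For small $\eps$, the equation $G''+\frac12G^2=cG$ has an even $2\pi$-periodic solution $G_\eps=2\eps\cos x+O(\eps^2)$ in $H^2$, with $c=c_\eps\to-1$ as $\eps\to0$. These are the classical cnoidal waves, obtained by bifurcation from a simple eigenvalue \cite{CR}. Take $\eps=r/N^2$ and set
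\[\Gamma_\phi(x)=N^2G_\eps(Nx+\phi).\]
Then $\Gamma_{\phi-c_\eps N^3t}$ solves \eqref{kdv} with $u=0$. Since $\Phi$ commutes with translations and preserves evenness,
\begin{equation}\label{cn}
\|\Phi(\Gamma_\phi)-e_\phi\|_*=o(r),\qquad\Phi(\Gamma_\phi)_N=r'e^{i\phi},
\end{equation}
where $r'=r(1+o(1))$ is real and independent of $\phi$.

The flow loses a derivative when differentiated with respect to the drift $\mu$. For this reason we use a fixed point argument instead of the inverse mapping theorem.

\begin{proposition}\label{local}
There is $\eta>0$, depending only on $T_0$ and $Q$, such that the following holds for large $N$. Any state $y^*$ with $\|\Phi(y^*)-e_\phi\|_*\le\eta^2r$ can be steered in time $T_0$ to $\Gamma_{\phi'}$ for some $\phi'$.
\end{proposition}
\begin{proof}
Let $\mathcal K$ be the set of $\zeta\in C([0,T_0];L^2)$ such that
\[\sup_t\|\zeta(t)-e_{\phi+N^3t}\|_*\le\eta r,\qquad\|\partial_t\zeta\|_{L^2(0,T_0;H^{-2})}\le1 .\]
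It is nonempty and convex, and it is compact by the Arzel\`a--Ascoli theorem.

\smallskip\noindent\textbf{Step 1.} For $\zeta\in\mathcal K$, put $y=\Phi^{-1}(\zeta)$ and $\mu=y_0$. Then $\|y\|_{H^1}\lesssim Nr$, and in particular $|\mu|\lesssim Nr$. Since $S(t)e_\phi=e_{\phi+\theta_N(t)}$, \eqref{nl} gives
\[\|y-Se_\phi\|_*\le2\eta r,\qquad\|\mathcal B(y)\|_*+\|\mathcal C(y)\|_*=o(r).\]
Let $\beta=\phi+\theta_N(T_0)$, and define $\alpha=O(\eta)$ by
\begin{equation}\label{alpha}
r'\sin\alpha=\Im\big(e^{-i\beta}\zeta_N(T_0)\big).
\end{equation}
For $u\in L^2(0,T_0;\R)$, let $z^u$ solve \eqref{nf} with these frozen $y$ and $\mu$, and with $z^u(0)=\Phi(y^*)$. Consider the condition
\begin{equation}\label{target}
\Pi S(T_0)^{-1}\big(z^u(T_0)-\Phi(\Gamma_{\beta+\alpha})\big)=0 .
\end{equation}
It has the form $(\mathcal L+\mathcal E)u=f$, where $\mathcal E$ is linear and has norm $O(\eta r)$ by Lemma \ref{bessel}. Moreover $\Pi(e_{\phi+\alpha}-e_\phi)=(\cos\alpha-1)e_\phi$, so \eqref{cn} gives $\|f\|_*\lesssim\eta^2r$ for large $N$.

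If $\eta$ is small, Lemma \ref{moment} and a Neumann series give a solution with $\|u\|_{L^2}\le C_1\eta^2$, where $C_1$ is independent of $\eta$ and $N$. For every $u$ of this size, Lemma \ref{bessel} gives $\|z^u-e_{\phi+N^3t}\|_*\lesssim\eta^2r$. Also $\|\partial_tz^u\|_{L^2H^{-2}}\lesssim Nr$. After fixing $\eta$ small, the set
\[\mathcal F(\zeta)=\{z^u:\ \|u\|_{L^2}\le C_1\eta^2,\ \eqref{target}\text{ holds}\}\]
is therefore a nonempty convex subset of $\mathcal K$.

\smallskip\noindent\textbf{Step 2.} The graph of $\mathcal F$ is closed. Indeed, if $\zeta^n\to\zeta$ in $\mathcal K$, the functions $y^n$ are bounded in $H^1$ and converge in $C_tL^2$. So $\mu$, $\alpha$, $\beta$, $\mathcal B(y)$ and $\mathcal C(y)$ converge as well, the last two in $C_tL^2$. Along a subsequence the controls converge weakly, and we can pass to the limit in each Fourier coefficient of Duhamel's formula and of \eqref{target}.

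By the Kakutani--Fan theorem \cite{Fa}, a map with closed graph and nonempty convex values on a compact convex subset of a Banach space has a fixed point. Let $\zeta=z^u\in\mathcal F(\zeta)$. Then $\zeta$ is continuous in $H^1$, and $y$ solves \eqref{kdv} by Proposition \ref{wp}. By \eqref{alpha} and \eqref{cn}, the component removed by $\Pi$ in \eqref{target} also vanishes. Hence $y(T_0)=\Gamma_{\beta+\alpha}$.
\end{proof}

We can now prove the results stated in the introduction.

\begin{proof}[Proof of Theorems \ref{thA} and \ref{thB}]
Fix $T_0\in(0,1]$. By Propositions \ref{damp}, \ref{seed}, \ref{select} and \ref{local}, for every sufficiently large good $N$, the state $\yi$ can be steered to some $\Gamma_\phi$. In case (A), this takes time at most $3T_0+o(1)$.

The profile $Q(-\cdot)$ satisfies the same hypotheses as $Q$. With this profile, and with the same $N$ if it is large enough, $\yf(-\cdot)$ can be steered to some $\Gamma_{\phi'}$. Such $N$ exist by Lemma \ref{good}. If $y$ solves the equation on $[0,T']$ with profile $Q(-\cdot)$ and control $u$, then $y(T'-t,-x)$ solves \eqref{kdv} with profile $Q$ and control $-u(T'-t)$. Hence $\Gamma_{-\phi'}$ can be steered to $\yf$.

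With zero control, $\Gamma_\phi$ reaches $\Gamma_{-\phi'}$ in time $O(N^{-3})$. Thus any nonzero state can be steered to any other one in some time. In case (A), this time is at most $7T_0$, which is arbitrarily small.

To prescribe the time, steer $\yi$ to the constant state $1$, wait there with $u=0$, and then steer $1$ to $\yf$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thC}]
The preceding arguments apply with $\Phi=\mathrm{Id}$, $\mathcal B=\mathcal C=0$, $\mu=0$ and $\Gamma_\phi=e_\phi$. By homogeneity, Proposition \ref{step} needs no smallness of the state, and Proposition \ref{local} holds for every $r>0$. The sign of $Q$ was used only in Proposition \ref{damp} and in elementary steps with $b=1$. We avoid both.

Multiply $\yi$ and $\yf$ by $N^{-1/100}$, which does not change the problem. Proposition \ref{seed} then applies with $\nu=1/200$. In Step 1 of the proof of Proposition \ref{select}, take $\tau=\ell^{-8}$, $b=0$ and $g=1$. The recurrences become
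\[p^+=\big(1+h+o(h)\big)p,\qquad W_i^+\le\big(1+o(h)\big)W_i+o(h)p .\]
So \eqref{ratio} holds with $\lambda=1$, and the first inequality in \eqref{cone} is preserved. Take $r=N^{20}$ and stop as soon as $p\ge\sqrt2r$. The number $n$ of steps satisfies $20\ell\le hn\le22\ell$, so again $W_2=o(p)$, and the time needed is $o(1)$. The rest of the proof is unchanged.
\end{proof}

\end{document}
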